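# On Estimating Solution Sensitivities of Convex Stochastic Programs via Infinitesimal Perturbation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Fu (2015) showed that the infinitesimal perturbation analysis (IPA) estimator of a quantile sensitivity is consistent when the sample derivative is a function of the output, and otherwise can be batched. A quantile solves the simplest nonsmooth stochastic program. We study IPA for the solution of an unconstrained program in any fixed dimension, with a positive definite quadratic first-stage cost and an arbitrary Lipschitz convex recourse function. The random right-hand side has a smooth positive density, and the parameter enters the right-hand side and the linear cost. Under smoothness and moment conditions, we find the limit distribution of the estimator, which is governed by a determinantal point process, and a necessary and sufficient condition for consistency. Consistent or not, the estimator has bias $O(n^{-1})$ and bounded variance, and its batched version satisfies a central limit theorem. A proximal modification is consistent without the quadratic cost, provided the expected objective has a nonsingular Hessian.

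*Key words:* stochastic programming, gradient estimation, sample average approximation, implicit differentiation, determinantal point process

## 1. Introduction

The derivative of a sample quantile is the derivative of a single observation, so in general it does not converge to the derivative of the true quantile. Hong (2009) proved that this IPA estimator is nevertheless asymptotically unbiased, and obtained consistency by batching. Jiang and Fu (2015) gave a more direct derivation and a condition under which batching is unnecessary. Faster estimators for quantiles use kernels (Liu and Hong 2009) or conditional Monte Carlo (Fu, Hong and Hu 2009).

A quantile is the solution of a newsvendor problem, and the same estimator is available for other stochastic programs: solve the sample average approximation and differentiate its optimality conditions. Software for differentiable optimization automates this calculation (Amos and Kolter 2017, Agrawal et al. 2019). For smooth sample objectives, it is justified by the law of large numbers for sample Hessians. Recourse functions, however, are rarely smooth. Part of the curvature of the expected objective comes from kinks, which sample Hessians miss, and it is not clear what the computed derivative estimates.

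This paper answers that question for unconstrained programs with a positive definite quadratic first-stage cost and a smoothly distributed right-hand side, under assumptions A1 and A2 below. The recourse function need only be convex and Lipschitz. In the limit, the estimator is determined by a random set of kinks with an explicit determinantal law (Theorem 2). It is consistent exactly when the kinks through the solution move with the solution (Corollary 1). In either case its bias is $O(n^{-1})$ (Theorem 3), so batching works at the same rate as for a quantile (Theorem 4). Corollary 2 gives a modified estimator for programs without the quadratic cost.

The closest published result we know is by Knight (2008), who found the limit distribution of the covariates in the optimal basis of a quantile regression, a particular linear program. Dereziński, Liang and Mahoney (2020) and Dereziński, Warmuth and Hsu (2022) showed that interpolating a determinantal sample gives an unbiased estimate of a ridge or least squares solution. There the determinantal sample is drawn by design, whereas here it is selected by the optimizer from i.i.d. data. Our proofs use the geometry of subdifferentials in Minty (1962) and Alberti and Ambrosio (1999). Treating optimality conditions as a change of variables is an idea found in Zhou (2014) and Tian Harris et al. (2016). We combine it with Le Cam's likelihood expansion (cf. van der Vaart 2000) and a leave-one-out argument (cf. El Karoui et al. 2013).

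## 2. IPA Estimator of Solution Sensitivities

Let $x^*(\theta)$ minimize
$$F(x;\theta)=\tfrac12x^\top Ax+c(\theta)^\top x+\mathbb E[\rho(r(\theta)-Tx)],\qquad x\in\mathbb R^d,\tag{1}$$
where $\theta$ lies in an open interval $\Theta$ and $A$ is symmetric positive semidefinite. A scenario consists of a convex function $\rho:\mathbb R^m\to\mathbb R$ with $\rho(0)=0$, an $m\times d$ matrix $T$ and a vector $r(\theta)$, all of which may be random. Given $n$ i.i.d. scenarios, let $\hat x_n(\theta)$ minimize
$$\tfrac12x^\top Ax+c(\theta)^\top x+\frac1n\sum_{i=1}^n\rho_i(r_i(\theta)-T_ix).\tag{2}$$
A dot denotes differentiation in $\theta$. We wish to estimate $\dot x=dx^*/d\theta$ at a fixed nominal value, which is usually omitted from the notation. The IPA estimator is $I_n=d\hat x_n/d\theta$.

The following assumptions hold throughout, for some constant $L$.

**A1.** The function $\rho$ is $L$-Lipschitz, $\|T\|\le L$, and $c$ is continuously differentiable. The path $r(\cdot)$ is Lipschitz with an integrable constant and is differentiable at each $\theta$ w.p.1.

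**A2.** There is a random element $Y$ that determines $(\rho,T)$ such that, for each $\theta$, $(\rho,T,r(\theta),\dot r(\theta))$ has the law of $(\rho,T,r,a_\theta(r,Y))$, where $r$ has conditional density $p_\theta(\cdot\mid Y)$. The functions $p_\theta$ and $a_\theta$ are continuous in $(r,\theta)$ and twice continuously differentiable in $r$. They satisfy
$$0<p_\theta\le L(1+|r|)^{-m-4},\qquad \|\nabla_r^2\log p_\theta\|\le L,$$
$$|a_\theta(0,Y)|+\|\nabla_ra_\theta\|+\|\nabla_r^2a_\theta\|\le\kappa(Y),$$
where $\kappa\ge1$ and $\mathbb E[\kappa^2]<\infty$.

Since $Y$ may contain auxiliary random numbers, A2 does not require $\dot r$ to be a function of $r$. It holds for $r=\theta X_1+X_2$ with independent standard normal $X_1,X_2$ and bounded $\Theta$. It also holds when $r(\theta)$ is a bounded function of $(Y,\theta)$ with a bounded continuous $\theta$-derivative, plus independent nondegenerate normal noise, however small. Because $I_n$ will depend only on the $(\rho_i,T_i,r_i,\dot r_i)$, we may suppose that these are generated as in A2.

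To describe the curvature of a general convex function, put
$$z(s)=\arg\min_u\{\rho(u)+\tfrac12|u-s|^2\},\qquad \pi(s)=s-z(s).$$

**Lemma 1 (Minty 1962, Moreau 1965).** *The map $s\mapsto(z(s),\pi(s))$ is a Lipschitz bijection from $\mathbb R^m$ onto the graph of $\partial\rho$. The derivative $Q(s)=Dz(s)$ exists a.e., is symmetric, and satisfies $0\preceq Q\preceq\mathrm{Id}$. For $\delta>0$, the map $z+\delta\pi$ is a bi-Lipschitz bijection of $\mathbb R^m$, and the envelope $\rho_\delta(y)=\min_u\{\rho(u)+|u-y|^2/(2\delta)\}$ satisfies $\nabla\rho_\delta(z+\delta\pi)=\pi$. As $\delta\to0$, $\nabla\rho_\delta\to\nabla\rho$ a.e.*

Call $s$ a *smooth point* if $Q(s)$ is invertible. Call it a *kink* if the kernel of $Q(s)$ is spanned by one unit vector $\eta(s)$, whose sign will not matter. Let $\operatorname{pdet}Q$ be the product of the nonzero eigenvalues of $Q$, and set
$$\Gamma=Q^+(\mathrm{Id}-Q),\qquad C=(\mathrm{Id}-Q)\operatorname{adj}Q,$$
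where $Q^+$ is the pseudoinverse and adj is the adjugate. Diagonalizing $Q$ gives
$$C=\begin{cases}(\det Q)\,\Gamma&\text{at a smooth point},\\ (\operatorname{pdet}Q)\,\eta\eta^\top&\text{at a kink},\\ 0&\text{if }\dim\ker Q\ge2.\end{cases}\tag{3}$$
At a smooth point, $\Gamma$ is the pointwise Hessian of $\rho$ at $z(s)$. With $z=z(s)$, define
$$H(x)=\mathbb E\!\int T^\top CT\,p(z+Tx\mid Y)\,ds,\qquad 
\beta(x)=\mathbb E\!\int T^\top C\,a(z+Tx,Y)\,p(z+Tx\mid Y)\,ds.\tag{4}$$
The next theorem, proved in Appendix A, identifies the quantity to be estimated.

**Theorem 1.** *Under A1 and A2, $\nabla_xF$ is continuously differentiable, with $\nabla_x^2F=A+H$ and $\partial_\theta\nabla_xF=\dot c-\beta$. If $x^*$ is a minimizer and $M=A+H(x^*)$ is nonsingular, then*
$$\dot x=M^{-1}(\beta(x^*)-\dot c).\tag{5}$$

**Example 1.** Take $d=m=T=1$, $A=0$, $c=1-\alpha$, $\rho(u)=u^+$ and $r=h$. Then $x^*$ is the $\alpha$-quantile of $h$, and the kinks are the points $s\in(0,1)$. If $f$ is the density of $h$, then $H=f$ and $\beta(x)=f(x)\mathbb E[\dot h\mid h=x]$. Thus (5) is the conditional expectation formula of Hong (2009).

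We will use the following consequence of the area formula.

**Lemma 2.** *Let $\Phi$ be a Lipschitz map of a Euclidean space onto itself whose fibers are convex. For a.e. $r$, the fiber $\Phi^{-1}(r)$ is a single point at which $D\Phi$ exists and is invertible. If $r$ has density $p$, this point has density $p(\Phi)|\det D\Phi|$.*

*Proof:* The area formula (Evans and Gariepy 1992) states that $\int g\,|\det D\Phi|\,ds=\int\sum_{s\in\Phi^{-1}(r)}g(s)\,dr$ for measurable $g\ge0$. Hence the points without an invertible derivative have a null image. A convex fiber containing a point with an invertible derivative is that point alone. The same formula then gives the density. □

Define two measures on pairs $(Y,s)$:
$$d\mathbb P^*=\det Q\;p(z+Tx^*\mid Y)\,ds\,d\mathbb P_Y,\qquad 
d\nu=\mathbf 1\{s\text{ is a kink}\}\operatorname{pdet}Q\;p(z+Tx^*\mid Y)\,ds\,d\mathbb P_Y.\tag{6}$$
By Lemma 2 applied to $z$, $\mathbb P^*$ is a probability measure under which $(Y,z+Tx^*)$ has the law of $(Y,r)$. The measure $\nu$ is finite because $|z(s)-s|\le L$. With $a=a(z+Tx^*,Y)$, put
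$$B=A+\mathbb E^*[T^\top\Gamma T],\qquad b=\mathbb E^*[T^\top\Gamma a]-\dot c,\qquad v=T^\top\eta,\qquad w=\eta^\top a.$$
The vector $v$ is the normal to a kink in decision space. A decision moving with velocity $y$ keeps pace with that kink when $v^\top y=w$. By (3)–(5), $M=B+\int vv^\top d\nu$ and
$$\dot x=\arg\min_y\Big\{\tfrac12y^\top By-b^\top y+\tfrac12\int(v^\top y-w)^2\,d\nu\Big\}.\tag{7}$$

We now construct the estimator when $A\succ0$. Taking $A^{1/2}x+A^{-1/2}c(\theta)$ as the decision variable replaces $r$ by $r+TA^{-1}c$ and $T$ by $TA^{-1/2}$. This preserves A1 and A2 near the nominal value, with new constants, and all our statements transform accordingly. In the proofs for $A\succ0$ we therefore use the *normalization* $A=\mathrm{Id}$, $c\equiv0$.

By Lemma 1, the optimality conditions for (2) then read $\Phi(\mathbf s)=\mathbf r$ and $\hat x_n=x(\mathbf s)$, where $\mathbf s=(s_1,\dots,s_n)$, $\mathbf r=(r_1,\dots,r_n)$ and
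$$x(\mathbf s)=\frac1n\sum_iT_i^\top\pi_i(s_i),\qquad \Phi_i(\mathbf s)=z_i(s_i)+T_ix(\mathbf s).\tag{8}$$
Both $x(\mathbf s)$ and $\Phi_i(\mathbf s)-s_i$ are bounded. Let $\mathbf T$ stack the $T_i$, and let $\mathbf Q$ be block diagonal with blocks $Q_i(s_i)$. The derivative of $\Phi$ is
$$\mathbf D=\mathbf Q+n^{-1}\mathbf T\mathbf T^\top(\mathrm{Id}-\mathbf Q).$$
For $\mathbf Q\succ0$, Sylvester's determinant identity gives
$$\det\mathbf D=\det\mathbf Q\;\det\big(\mathrm{Id}+n^{-1}\mathbf T^\top(\mathbf Q^{-1}-\mathrm{Id})\mathbf T\big).\tag{9}$$
By continuity, $\det\mathbf D\ge0$ for singular $\mathbf Q$ as well.

**Proposition 1.** *Under A1, A2 and the normalization, w.p.1 the solution $\mathbf s$ is unique, $\mathbf D$ is invertible, and $I_n$ exists. Moreover,*
$$I_n=J[\dot{\mathbf r}],\qquad\text{where }J[\mathbf a]=n^{-1}\mathbf T^\top(\mathrm{Id}-\mathbf Q)\mathbf D^{-1}\mathbf a.\tag{10}$$
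*Given $Y_1,\dots,Y_n$, the density of $\mathbf s$ is*
$$\det\mathbf D\;\prod_ip(\Phi_i(\mathbf s)\mid Y_i).\tag{11}$$

*Proof:* Problem (2) has a unique solution for every $\mathbf r$, and its multipliers form a nonempty convex set. Thus $\Phi$ is onto with convex fibers, and Lemma 2 gives uniqueness, invertibility and (11). In particular, every $Q_i(s_i)$ exists w.p.1.

If $\Phi(\mathbf s')=\mathbf r'\to\mathbf r$, then $\mathbf s'$ stays bounded, so $\mathbf s'\to\mathbf s$ by uniqueness. Hence $\mathbf r'-\mathbf r=\mathbf D(\mathbf s'-\mathbf s)+o(|\mathbf s'-\mathbf s|)$. This gives $\dot{\mathbf s}=\mathbf D^{-1}\dot{\mathbf r}$, and (10) follows from (8). □

Given $k$ independent copies $I_{n,1},\dots,I_{n,k}$ of $I_n$, the batched estimator is
$$\bar I_{n,k}=\frac1k\sum_{i=1}^kI_{n,i}.$$

## 3. Limit Distribution, Asymptotic Unbiasedness and Central Limit Theorem

We first determine the limit of $I_n$ and when it equals $\dot x$. We then turn to its moments and to the batched estimator.

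### 3.1. Unbatched Estimator

For a list of $j$ kinks, let $V$ be the $j\times d$ matrix with rows $v^\top$. Let $\Xi$ be the random set of at most $d$ kinks whose law, on randomly ordered lists of length $j$, is
$$\frac{\det B}{\det M}\,\frac{\det(VB^{-1}V^\top)}{j!}\,d\nu^{\otimes j},\qquad j=0,\dots,d.\tag{12}$$
The total mass is one, because the Cauchy–Binet formula gives
$$\sum_j\frac1{j!}\int\det(VB^{-1}V^\top)\,d\nu^{\otimes j}=\det\Big(\mathrm{Id}+B^{-1}\!\int vv^\top d\nu\Big)=\frac{\det M}{\det B}.$$
Thus $\Xi$ is a determinantal point process. Its normals are linearly independent w.p.1, so we may define
$$I_\infty=\arg\min_y\big\{\tfrac12y^\top By-b^\top y:\ v^\top y=w\text{ for every kink in }\Xi\big\}.\tag{13}$$
Compared with (7), the penalty over all kinks has been replaced by a few random constraints. Let $\Sigma$ be the covariance matrix of $T^\top\nabla\rho(r-Tx^*)$.

**Theorem 2.** *Suppose that A1 and A2 hold and $A\succ0$. With probability tending to one, every $s_i$ is a smooth point or a kink. The set $\{(Y_i,s_i):s_i\text{ is a kink}\}$ converges in total variation to $\Xi$, and*
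$$\big(\sqrt n(\hat x_n-x^*),\,I_n\big)\xrightarrow{d}(M^{-1}G,\,I_\infty),$$
*where $G\sim\mathcal N(0,\Sigma)$ is independent of $\Xi$.*

*Proof:* Use the normalization. Consider a configuration in which $s_1,\dots,s_j$ are kinks and the other points are smooth. Put $a_i=a(\Phi_i,Y_i)$ and
$$B_n=\mathrm{Id}+\frac1n\sum_iT_i^\top\Gamma_iT_i,\qquad b_n=\frac1n\sum_iT_i^\top\Gamma_ia_i,\qquad G_n=\sqrt n\,(x(\mathbf s)-x^*).$$
If we replace the zero eigenvalue at each kink by $\delta$, the right-hand side of (9) becomes
$$\Big(\prod_i\operatorname{pdet}Q_i\Big)\,\delta^j\det\Big(B_n+\frac{1-\delta}{n\delta}V^\top V\Big).$$
Letting $\delta\to0$ yields
$$\det\mathbf D=n^{-j}\Big(\prod_i\operatorname{pdet}Q_i\Big)\det B_n\,\det(VB_n^{-1}V^\top).\tag{14}$$

When this is positive, differentiating (8) gives $Q_i\dot s_i=a_i-T_iI_n$. Hence $(\mathrm{Id}-Q_i)\dot s_i$ equals $\Gamma_i(a_i-T_iI_n)$, plus a multiple of $\eta_i$ if $i\le j$. It follows that $B_nI_n-b_n$ lies in the span of the $v_i$, and that $v_i^\top I_n=\eta_i^\top a_i$ for $i\le j$. Equivalently,
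$$I_n=\arg\min_y\{\tfrac12y^\top B_ny-b_n^\top y:\ v_i^\top y=\eta_i^\top a_i,\ i\le j\}.\tag{15}$$

Let $\chi$ be a continuous function with values in $[0,1]$. Consider the event that there are exactly $j$ kinks and all other points are smooth. By (6), (11) and (14), its contribution to $\mathbb E[\chi(G_n,I_n,B_n)]$ is
$$\binom nj n^{-j}\int\mathbb E^*\big[\chi(G_n,I_n,B_n)\det B_n\det(VB_n^{-1}V^\top)\,R_n\big]\,d\nu^{\otimes j},\tag{16}$$
where
$$R_n=\prod_{i=1}^n\frac{p(r_i^*+T_iG_n/\sqrt n\mid Y_i)}{p(r_i^*\mid Y_i)},\qquad r_i^*=z_i(s_i)+T_ix^*.$$
Inside $\mathbb E^*$ the kinks are fixed, and the other $n-j$ pairs $(Y_i,s_i)$ are i.i.d. with law $\mathbb P^*$.

Fix kinks for which $V$ has rank $j$, since the others contribute nothing. By (3) and $\|C\|\le1$, the variable $\|\Gamma\|\kappa(Y)(1+|s|)$ is $\mathbb P^*$-integrable. Optimality of $x^*$ gives $\mathbb E^*[T^\top\pi]=x^*$. The law of large numbers and the Lipschitz bound on $a$ now show that $x(\mathbf s)\to x^*$, $B_n\to B$ and $b_n\to b$ in probability. By (15), $I_n$ converges in probability to the value (13) for these kinks.

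Let $\sigma=\nabla_r\log p$ and $S_n=n^{-1/2}\sum_iT_i^\top\sigma(r_i^*\mid Y_i)$. Integrating the inequality $p(r+y)\ge p(r)\exp(y^\top\sigma(r)-L|y|^2/2)$ over $r$ gives
$$\mathbb E[e^{y^\top\sigma}\mid Y]\le e^{L|y|^2/2}.\tag{17}$$
Thus $\sigma$ is centered and sub-Gaussian. Since it is also Lipschitz and $\mathbb E[|r|\mid Y]$ is bounded, $|\sigma(r\mid Y)|$ is at most a constant times $1+|r|$.

By the central limit theorem, $(G_n,S_n)$ converges to a centered normal pair $(G,S)$ with $\operatorname{Cov}(G)=\Sigma$. Write $\mathcal I=\operatorname{Cov}(S)$. Differentiating
$$x-\nabla F(x)=\mathbb E\int T^\top\nabla\rho(u)\,p(u+Tx\mid Y)\,du$$
shows that $\operatorname{Cov}(G,S)=-H(x^*)$. The Hessian of $\log p$ is bounded and continuous, with conditional mean $-\mathbb E[\sigma\sigma^\top\mid Y]$. Taylor's theorem, applied uniformly over bounded values of $G_n$, therefore gives
$$\log R_n=G_n^\top S_n-\tfrac12G_n^\top\mathcal IG_n+o_p(1).$$

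For fixed $g$, tilting by $\exp(g^\top S-g^\top\mathcal Ig/2)$ shifts the mean of $G$ to $-H(x^*)g$. If $G$ has a density $\phi_\Sigma$, the tilted density at the point $g$ is $\phi_\Sigma(Mg)$. Conditioning on $G$ gives, for bounded $\psi$,
$$\mathbb E\big[\psi(G)e^{G^\top S-G^\top\mathcal IG/2}\big]=\int\psi(g)\phi_\Sigma(Mg)\,dg=\frac{\mathbb E[\psi(M^{-1}G)]}{\det M}.\tag{18}$$
If $\Sigma$ is singular, make the same calculation on its range. That subspace contains the range of the symmetric matrix $H(x^*)=-\operatorname{Cov}(G,S)$, so $M$ preserves it and has the same determinant on it.

By Fatou's lemma and (18), the lower limit of the integrand in (16), including the binomial factor, is at least
$$\frac{\det B}{\det M}\,\frac{\det(VB^{-1}V^\top)}{j!}\;\mathbb E[\chi(M^{-1}G,I_\infty,B)],$$
with the kinks held fixed. For $\chi=1$ these lower bounds have total mass one. Hence all remaining configurations have vanishing probability, and Scheffé's argument gives convergence in total variation. Integrating the bounds for $\chi$ and for $1-\chi$ proves that $(G_n,I_n,B_n)\xrightarrow{d}(M^{-1}G,I_\infty,B)$. □

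**Corollary 1.** *Under the assumptions of Theorem 2, $I_n\to\dot x$ in probability if and only if*
$$w=v^\top\dot x\quad\text{for }\nu\text{-a.e. kink with }v\ne0.\tag{19}$$

*Proof:* Under (19), the optimality condition for (7) reduces to $B\dot x=b$. Then $\dot x$ is both feasible in (13) and the unconstrained minimizer, so $I_\infty=\dot x$. Conversely, suppose that $I_\infty=\dot x$ w.p.1. On the event that $\Xi$ has one point, that point satisfies $v^\top\dot x=w$. By (12), its density with respect to $\nu$ is positive wherever $v\neq0$. □

Condition (19) plays the role of the condition $dh/d\theta=\phi(h)$ in Jiang and Fu (2015). It can fail in very simple problems.

**Example 2.** In Example 1, let $A>0$ and $h=\theta+X$ with $X$ normal. Then $\dot x=f(x^*)/(A+f(x^*))$, whereas $I_\infty$ is a Bernoulli variable with that mean. However large the sample, the computed sensitivity is 0 or 1.

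**Example 3.** Nonsmoothness alone does not cause inconsistency. Let $A\succ0$, $T=\mathrm{Id}$ and $m=d\ge2$. For the location cost $\rho(u)=|u|$, the matrix $Q$ is zero when $|s|<1$ and invertible when $|s|>1$. There are no kinks, so $I_n$ is consistent. For $\rho(u)=(|u|-1)^+$, every $s$ with $1<|s|<2$ is a kink, with $v=s/|s|$. If only $c$ depends on $\theta$ and $\dot c\ne0$, then $w=0$ and $\dot x\ne0$, so $I_n$ is inconsistent.

### 3.2. Batched Estimator

The error that remains when (19) fails has mean zero. The next theorem, proved in Appendices B–D, also gives the order of the bias.

**Theorem 3.** *Suppose that A1 and A2 hold and $A\succ0$. Then the sequence $|I_n|^2$ is uniformly integrable, and*
$$\mathbb E[|I_n|^2]\le K,\qquad |\mathbb E[I_n]-\dot x|\le K/n.$$
*The constant $K$ depends only on $d$, $m$, $L$, $A$, $\mathbb E[\kappa^2]$ and upper bounds for $|c|$ and $|\dot c|$.*

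**Remark 1.** Theorems 2 and 3 imply $\mathbb E[I_\infty]=\dot x$. When $b=0$ and $B$ is a multiple of the identity, this relation between (13) and (7) is the ridge regression identity of Dereziński, Liang and Mahoney (2020).

**Theorem 4.** *Under the assumptions of Theorem 3, $\mathbb E[|\bar I_{n,k}-\dot x|^2]\le K/k+K^2/n^2$. If $n,k\to\infty$ and $k^{1/2}/n\to0$, then*
$$\sqrt k\,(\bar I_{n,k}-\dot x)\xrightarrow{d}\mathcal N(0,\operatorname{Cov}(I_\infty)).$$

*Proof:* The first claim is the decomposition into variance and squared bias. Uniform integrability gives Lindeberg's condition for the array $(I_{n,i})$. Together with Theorem 2, it also gives $\operatorname{Cov}(I_n)\to\operatorname{Cov}(I_\infty)$. Finally, $\sqrt k\,|\mathbb E[I_n]-\dot x|\to0$. □

When $A=0$, batching alone can fail. In Example 1 with $\theta=\alpha$, the sample quantile is piecewise constant in $\theta$, although $\dot x=1/f(x^*)$. The following modification covers such cases, including linear programs.

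Fix any $\varepsilon>0$ and a pilot estimate $\bar x$ of $x^*$ that is independent of the batches. Add $\varepsilon|x-\bar x|^2/2$ to (2) in every batch, and hold $\bar x$ fixed when differentiating. Let $\bar I$ and $\bar P$ be the averages of $d\hat x_n/d\theta$ and $-\partial\hat x_n/\partial c$ over the $k$ modified problems.

**Corollary 2.** *Suppose that A1 and A2 hold, $A\succeq0$, and $M$ is nonsingular. If $n,k\to\infty$ and $\bar x\to x^*$ in probability, then*
$$(\mathrm{Id}-\varepsilon\bar P)^{-1}\bar I=\dot x+O_p\big(k^{-1/2}+n^{-1}+|\bar x-x^*|\big).$$

*Proof:* Condition on $\bar x$, with $|\bar x-x^*|\le1$. Proximal maps are nonexpansive, so the modified expected objective has its minimizer within $|\bar x-x^*|$ of $x^*$. By A2, $H$ and $\beta$ are locally Lipschitz. Apply Theorems 1 and 4 to $\theta$ and to each coordinate of $c$, noting that the constants are uniform in $\bar x$. Up to errors of the stated order,
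$$\bar P=(M+\varepsilon\,\mathrm{Id})^{-1},\qquad \bar I=(M+\varepsilon\,\mathrm{Id})^{-1}M\dot x.$$
The result follows because $\mathrm{Id}-\varepsilon(M+\varepsilon\,\mathrm{Id})^{-1}=(M+\varepsilon\,\mathrm{Id})^{-1}M$ is invertible. □

**Remark 2.** With a budget of $N=nk$ scenarios, $n$ of order $N^{1/3}$ gives an error of order $N^{-1/3}$ in Theorem 4. The same holds in Corollary 2 if the pilot is that accurate. This matches batched IPA for a quantile. We do not claim that it is the best rate over all estimators, since kernel methods are faster already for quantiles.

## 4. Conclusion

For the programs considered here, with $A\succ0$, differentiating a sample solution replaces an average over all kinks by interpolation of at most $d$ of them. The estimator is therefore inconsistent unless (19) holds. The optimizer selects those kinks with determinantal probabilities under which interpolation is unbiased, so averaging over many smaller problems succeeds where enlarging a single problem does not. Our results do not cover first-stage inequality constraints, right-hand sides with restricted support, parameters in $T$ or $\rho$, or growing dimension.

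## Appendix

### A. Proof of Theorem 1

Since $r$ has a conditional density, $\nabla_xF=Ax+c-\mu$, where $\mu(x;\theta)=\mathbb E[T^\top\nabla\rho(r(\theta)-Tx)]$. Define $\mu_\delta$ in the same way from $\rho_\delta$.

Consider a segment $(x_u,\theta_u)$, $0\le u\le1$, with increment $(\Delta x,\Delta\theta)$. The path $\nabla\rho_\delta(r(\theta_u)-Tx_u)$ is Lipschitz with an integrable constant. For each $u$, the chain rule applies to it w.p.1. By Fubini's theorem, the increment of $\mu_\delta$ is
$$\int_0^1\mathbb E\big[T^\top\nabla^2\rho_\delta(r-Tx_u)(\dot r\,\Delta\theta-T\Delta x)\big]\,du.$$
Substitute $r=z(s)+\delta\pi(s)+Tx_u$. By Lemma 1, the expectation equals
$$\mathbb E\int T^\top(\mathrm{Id}-Q)\operatorname{adj}\big(Q+\delta(\mathrm{Id}-Q)\big)\,\big(a_{\theta_u}(r,Y)\Delta\theta-T\Delta x\big)\,p_{\theta_u}(r\mid Y)\,ds.$$
Since $r-s$ is bounded, A2 permits dominated convergence as $\delta\to0$. The increment of $\mu$ is therefore $\int_0^1(\beta\,\Delta\theta-H\Delta x)\,du$. The same domination shows that $H$ and $\beta$ are continuous in $(x,\theta)$. This proves the first claim, and the implicit function theorem gives (5). □

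### B. Removing one scenario, and the second moment

Use the normalization. Here $K$ denotes varying constants and $\|\cdot\|_q$ is the $L^q$ norm. We also consider systems with fewer than $n$ scenarios, always keeping the weight $1/n$ in (8). Proposition 1 applies to them unchanged.

For every vector $\mathbf u$,
$$\mathbf u^\top(\mathrm{Id}-\mathbf Q)\mathbf D\mathbf u\ \ge\ n^{-1}|\mathbf T^\top(\mathrm{Id}-\mathbf Q)\mathbf u|^2.\tag{20}$$
Put $\mathbf W=(\mathrm{Id}-\mathbf Q)\operatorname{adj}\mathbf D$. When $\det\mathbf D>0$, (10) and (20) give
$$(\det\mathbf D)\,J[\mathbf a]=n^{-1}\mathbf T^\top\mathbf W\mathbf a,\qquad(\det\mathbf D)\,|J[\mathbf a]|^2\le n^{-1}\mathbf a^\top\mathbf W\mathbf a.\tag{21}$$
When $\det\mathbf D=0$, the columns of $\operatorname{adj}\mathbf D$ lie in $\ker\mathbf D$, so $\mathbf T^\top\mathbf W=0$ by (20). The identity in (21) thus holds in this case too, with its left-hand side read as zero.

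Let a superscript minus refer to the reduced system without scenario 1. When $\det\mathbf D^->0$, define
$$P^-=\mathrm{Id}-J^-[\mathbf T^-],\qquad D=Q_1+n^{-1}T_1P^-T_1^\top(\mathrm{Id}-Q_1),$$
$$W=(\mathrm{Id}-Q_1)\operatorname{adj}D,\qquad \tilde I=J^-[\mathbf a^-],\qquad e=a_1-T_1\tilde I.$$
For $\mathbf Q^-\succ0$, $P^-$ is the inverse of the $d\times d$ matrix in (9) for the reduced system. By continuity, $0\preceq P^-\preceq\mathrm{Id}$ in general. Hence, uniformly,
$$\det D=\det Q_1+O(n^{-1}),\qquad W=C_1+O(n^{-1}).\tag{22}$$
The matrix $D$ is the Schur complement of $\mathbf D^-$ in $\mathbf D$. Block elimination gives
$$\begin{gathered}\det\mathbf D=\det\mathbf D^-\det D,\qquad(\mathbf W\mathbf a)_1=(\det\mathbf D^-)\,We,\\ (\det\mathbf D)\,J[\mathbf a]=(\det\mathbf D^-)\big\{(\det D)\tilde I+n^{-1}P^-T_1^\top We\big\}.\end{gathered}\tag{23}$$
These identities extend to singular $D$ by continuity in $Q_1$.

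All three left-hand sides vanish when $\det\mathbf D^-=0$. Indeed, a null vector $\mathbf u$ of $\mathbf D^-$ gives the null vector $(0,\mathbf u)$ of $\mathbf D$, by (20). Then $\operatorname{adj}\mathbf D$ is either zero or has range spanned by $(0,\mathbf u)$.

Put $t=T_1^\top\pi_1(s_1)$, which is bounded. Then $x=x^-+t/n$, and $\Phi_i=r_i^-+T_it/n$ for $i\ge2$, where $r_i^-=\Phi_i^-(\mathbf s^-)$. Applying (11) to the reduced system gives
$$\mathbb E\int X\det\mathbf D^-\prod_ip(\Phi_i\mid Y_i)\,d\mathbf s=\langle X\rangle:=\mathbb E\int X\,p(z_1+T_1x\mid Y_1)\,\Lambda\,ds_1,\tag{24}$$
where
$$\Lambda=\prod_{i\ge2}\frac{p(r_i^-+T_it/n\mid Y_i)}{p(r_i^-\mid Y_i)}.$$
On the right of (24), the pairs $(Y_i,r_i^-)$ are i.i.d. with their original law and are independent of $Y_1$.

Let $S^-=n^{-1/2}\sum_{i\ge2}T_i^\top\sigma(r_i^-\mid Y_i)$. By A2, $\log\Lambda=n^{-1/2}t^\top S^-+O(n^{-1})$ with a deterministic error bound. Together with (17), this gives, for fixed $(Y_1,s_1)$ and each finite $q$,
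$$\mathbb E[\Lambda]=1,\qquad\|S^-\|_q\le K,\qquad\|\Lambda-1-n^{-1/2}t^\top S^-\|_q\le K/n.\tag{25}$$

**Lemma 3.** *In a system with at most $n$ scenarios, let the $a_i$ be any measurable functions of $(\mathbf s,Y_1,Y_2,\dots)$ with $|a_i|\le\kappa(Y_i)(1+|s_i|)$. Then $\|J[\mathbf a]\|_2\le K$.*

*Proof:* Let $u_l$ be the supremum of these norms for $l$ scenarios, with $u_0=0$. By (11), (21), (23) and (24), $\mathbb E|J[\mathbf a]|^2$ is at most $n^{-1}$ times a sum of $l$ terms of the form $\langle|a_1|\,\|W\|\,|e|\rangle$. For fixed $(Y_1,s_1)$ we have $\|\tilde I\|_2\le u_{l-1}$ and $\|\Lambda\|_2\le K$. The Cauchy–Schwarz inequality and A2 give $u_l^2\le K(1+u_{l-1})$. By induction, $u_l\le K+1$. □

From now on $a_i=a(\Phi_i,Y_i)$. Let $I^-$ be the IPA estimator of the reduced system, which uses $a(r_i^-,Y_i)$ instead. These two vectors differ by at most $K\kappa(Y_i)/n$. Lemma 3 and linearity give
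$$\|I_n\|_2+\|I^-\|_2\le K,\qquad\|\tilde I-I^-\|_2\le K/n,\tag{26}$$
where the last bound is uniform in $(Y_1,s_1)$.

### C. The bias in Theorem 3

Put $Z=I^--\dot x$ and $G^-=\sqrt n(x^--x^*)$. By strong convexity, $|x^--x^*|$ is at most the norm of the gradient of the reduced objective at $x^*$. Hoeffding's inequality therefore gives $\|G^-\|_q\le K$ for each finite $q$.

Let $\Psi$ be the constant 1, a coordinate of $\sqrt n(x(\mathbf s)-x^*)$, or a coordinate of $n^{-1/2}\sum_iT_i^\top\sigma(\Phi_i\mid Y_i)$. Let $\Psi^-$ be 1 or the corresponding coordinate of $G^-$ or $S^-$. Then $|\Psi-\Psi^-|\le Kn^{-1/2}(1+|s_1|)$.

The function $\Psi$ is symmetric in the scenarios. The identity in (21) and the second identity in (23) give one expression for $\mathbb E[\Psi I_n]$, and the third identity in (23) gives another:
$$\mathbb E[\Psi I_n]=\langle\Psi\,T_1^\top We\rangle=\big\langle\Psi\{(\det D)\tilde I+n^{-1}P^-T_1^\top We\}\big\rangle.\tag{27}$$

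Each error below is first bounded for fixed $(Y_1,s_1)$ by Hölder's inequality. At most one factor needs the $L^2$ bounds (26), and the others have all moments. By A2, the resulting bound is the stated power of $n$ times the integrable function $K\kappa(Y_1)(1+|s_1|)^{-m-1}$.

Define
$$U(y)=p(z_1+T_1y\mid Y_1)\,\{(\det Q_1)\mathrm{Id}+T_1^\top C_1T_1\},$$
$$u(y)=U(y)\dot x-p(z_1+T_1y\mid Y_1)\,T_1^\top C_1\,a(z_1+T_1y,Y_1).$$
Their integrals over $(Y_1,s_1)$ are $M(y)=\mathrm{Id}+H(y)$ and $\bar u(y)=M(y)\dot x-\beta(y)$. Both have bounded second derivatives on bounded sets, and $\bar u(x^*)=0$ by (5). Subtract the two expressions in (27), and use (22), (26) and $|x-x^-|\le K/n$. This gives
$$\mathbb E\int\Psi\Lambda\,\{U(x^-)Z+u(x^-)\}\,ds_1=O(n^{-1}).\tag{28}$$

*Step 1: correlations.* In (28), replace $\Psi$ by $\Psi^-$, $\Lambda$ by 1, and $x^-$ by $x^*$. Each replacement costs $O(n^{-1/2})$, and what remains is $M\,\mathbb E[\Psi^-Z]$. Hence
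$$\mathbb E[Z(G^-)^\top]=O(n^{-1/2}),\qquad\mathbb E[Z(S^-)^\top]=O(n^{-1/2}).\tag{29}$$

*Step 2: the bias of the solution.* By (8) and symmetry, $\langle(x-t)\det D\rangle=0$. Put $g(y)=(y-t)\,p(z_1+T_1y\mid Y_1)\det Q_1$. Then
$$\mathbb E\int\Lambda\,g(x^-)\,ds_1=O(n^{-1}).$$
Since $\Lambda$ has mean one, replacing it by 1 changes the left-hand side by
$$\mathbb E\int(\Lambda-1)\{g(x^-)-g(x^*)\}\,ds_1=O(n^{-1}).$$
By Lemma 2, the integral of $g(y)$ over $(Y_1,s_1)$ is $\nabla F(y)$. Thus $\mathbb E[\nabla F(x^-)]=O(n^{-1})$, and Taylor's theorem gives
$$\mathbb E[x^--x^*]=O(n^{-1}).\tag{30}$$

*Step 3: the bias of the derivative.* Take $\Psi=1$ in (28). By (25), the contribution of $\Lambda-1$ is
$$n^{-1/2}\,\mathbb E\int(t^\top S^-)\{U(x^*)Z+u(x^*)\}\,ds_1+O(n^{-1}).$$
This is $O(n^{-1})$, by (29) and $\mathbb E[S^-]=0$. Therefore $\mathbb E[M(x^-)Z+\bar u(x^-)]=O(n^{-1})$. Expand around $x^*$. The linear terms are $O(n^{-1})$ by (29) and (30), and the remainder is $O(n^{-1})$ by the moment bounds. Hence $\mathbb E[Z]=O(n^{-1})$.

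Finally, $\langle\det D\rangle=1$, so the last expression in (27) gives
$$\mathbb E[I_n]-\dot x=\mathbb E\int\Lambda Z\,p(z_1+T_1x^-\mid Y_1)\det Q_1\,ds_1+O(n^{-1}).$$
The contribution of $\Lambda-1$ is again $O(n^{-1})$ by (29). By Lemma 2, the remaining term is $\mathbb E[Z]=O(n^{-1})$. □

### D. Uniform integrability in Theorem 3

Let $\mathcal E=\{\det D>0,\ |I_n|>R\}$. By (21), (23), (24) and symmetry,
$$\mathbb E[|I_n|^2;\,|I_n|>R]\le\langle|a_1|\,\|W\|\,|e|\,\mathbf 1_{\mathcal E}\rangle.$$
For fixed $(Y_1,s_1)$, Hölder's inequality bounds the expectation over the reduced system by
$$K\kappa(Y_1)^2(1+|s_1|)^{-m-2}\,(\|C_1\|+n^{-1})\,\Pr\{\mathcal E\}^{1/4}.$$
By (3) and dominated convergence, it suffices to show that $\lim_{R\to\infty}\limsup_n\Pr\{\mathcal E\}=0$ when $s_1$ is a fixed smooth point or kink.

By (23), $|I_n|\le|\tilde I|+K|e|/(n\det D)$. The variables $\tilde I$ and $e$ are tight by (26), so it remains to prove
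$$\lim_{\delta\to0}\limsup_n\Pr\{0<n\det D<\delta\}=0.\tag{31}$$
In an eigenbasis of $Q_1$, expand $\det D$ in the principal minors of $n^{-1}T_1P^-T_1^\top$. All terms are nonnegative, so
$$n\det D\ge n\det Q_1+\operatorname{tr}(C_1T_1P^-T_1^\top).$$
This proves (31) at a smooth point.

At a kink with normal $v$, the right-hand side is $(\operatorname{pdet}Q_1)\,v^\top P^-v$. The proof of Theorem 2 applies equally to the reduced system of $n-1$ scenarios. With probability tending to one, (15) applied to $J^-[\mathbf T^-v]$ therefore gives
$$P^-v=\arg\min_y\{\tfrac12y^\top B_n^-y-v^\top y:\ V^-y=0\}.$$
Let $\Delta_n$ be the distance from $v$ to the row space of $V^-$. If $\Delta_n=0$, then $P^-v=0$, so $D\eta_1=0$ and $\det D=0$. Otherwise $v^\top P^-v\ge\Delta_n^2/\|B_n^-\|$. The matrices $B_n^-$ converge to $B$ in probability. The law of $\Delta_n$ converges in total variation, so $\lim_{\delta\to0}\limsup_n\Pr\{0<\Delta_n<\delta\}=0$. This proves (31) and completes the proof of Theorem 3. □

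## References

Agrawal, A., Amos, B., Barratt, S., Boyd, S., Diamond, S., Kolter, J. Z. 2019. Differentiable convex optimization layers. *Adv. Neural Inform. Processing Systems* **32**.

Alberti, G., Ambrosio, L. 1999. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* **230** 259–316.

Amos, B., Kolter, J. Z. 2017. OptNet: Differentiable optimization as a layer in neural networks. *Proc. 34th Internat. Conf. Machine Learning*, 136–145.

Dereziński, M., Liang, F., Mahoney, M. W. 2020. Exact expressions for double descent and implicit regularization via surrogate random design. *Adv. Neural Inform. Processing Systems* **33**. arXiv:1912.04533.

Dereziński, M., Warmuth, M. K., Hsu, D. 2022. Unbiased estimators for random design regression. *J. Machine Learning Res.* **23**. arXiv:1907.03411.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., Yu, B. 2013. On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110**(36) 14557–14562.

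Evans, L. C., Gariepy, R. F. 1992. *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton, FL.

Fu, M. C., Hong, L. J., Hu, J. Q. 2009. Conditional Monte Carlo estimation of quantile sensitivities. *Management Sci.* **55**(12) 2019–2027.

Hong, L. J. 2009. Estimating quantile sensitivities. *Oper. Res.* **57**(1) 118–130.

Jiang, G., Fu, M. C. 2015. On estimating quantile sensitivities via infinitesimal perturbation analysis. *Oper. Res.* **63**(2) 435–441.

Knight, K. 2008. Asymptotics of the regression quantile basic solution under misspecification. *Appl. Math.* **53**(3) 223–234.

Liu, G., Hong, L. J. 2009. Kernel estimation of quantile sensitivities. *Naval Res. Logist.* **56**(6) 511–525.

Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

Moreau, J.-J. 1965. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93** 273–299.

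Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N., Taylor, J. 2016. Selective sampling after solving a convex problem. arXiv:1609.05609.

van der Vaart, A. W. 2000. *Asymptotic Statistics.* Cambridge University Press, Cambridge, UK.

Zhou, Q. 2014. Monte Carlo simulation for lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* **109**(508) 1495–1516.
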